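\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Upd}{\textsc{Update}}
\newcommand{\Bulk}{\textsc{BulkUpdate}}
\newcommand{\Ext}{\textsc{ExtractMin}}
\newcommand{\Del}{\textsc{Delete}}
\newcommand{\Ins}{\textsc{Insert}}

\title{Lower Bounds for Overwriting Bulk Updates\\ in Priority Queues with Slow Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel bucket heap of Berney, Iacono, Karsin and Sitchinava applies a sorted batch of $d$ updates to a priority queue on $n$ keys in $O(\frac{d}{pB}\log\frac nd)$ amortized parallel I/Os. It uses $p=O(\log\frac nd)$ processors, with block size $B$ and internal memory $M=\Theta(d)$. When updates only decrease priorities, it is known that they can be made faster by making extraction slower. We show that very little can be gained in this way when an update \emph{overwrites} the old priority, and so may raise it.

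Suppose that \Ext{} costs $t_E$ amortized parallel I/Os, and let $m=d+pM+\lceil pBt_E\rceil$. If $n/m$ exceeds a constant, then every comparison-based queue, even one with bounded error, needs $\Omega(\frac{d}{pB}\log\frac nm)$ amortized parallel I/Os per batch of overwriting updates. This matches the parallel bucket heap, even if extraction may be polynomially slower. In the cell probe model with words of $w=\Theta(\log n)$ bits, $B\ge w^4$ and $m\le n^{1-\epsilon}$, we prove the bound $\Omega(\frac{d}{pB}\cdot\frac{\log n}{\log\log n})$ for Las Vegas queues. For one processor and $M>B\log^{0.01}n$, this matches the queue of Jiang and Larsen. The previous cell probe bound, due to Eenberg, Larsen and Yu, applies only to the most expensive operation of a queue, which may be \Ext.
\end{abstract}

\section{Introduction}

Many applications of priority queues change priorities far more often than they ask for the minimum. Dijkstra's algorithm on a graph of degree $d$, for instance, makes up to $d$ updates per extraction. Berney, Iacono, Karsin and Sitchinava~\cite{biks} designed the parallel bucket heap for such workloads on GPUs. It accepts an entire sorted batch of updates as one operation and passes it down a pipeline of geometrically growing buffers.

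Each update in this pipeline is scanned a logarithmic number of times, and the base of the logarithm does not grow with the cache. One may hope to avoid this when extractions are rare. The queue could handle updates lazily, at about the cost of sorting them, and spend a great deal on each extraction. In this work, we show that for updates that overwrite priorities this hope fails, until one extraction is allowed to cost nearly as much as a scan of the queue.

\subsection{Priority Queues}
\label{sec:pq}

A priority queue stores keys (called values in~\cite{biks}), each with a priority. We use the operations defined in~\cite{biks}:
\begin{itemize}
\item $\Upd(k,\pi)$ sets the priority of key $k$ to $\pi$, inserting $k$ if it is absent.
\item \Bulk{} performs at most $d$ updates, which have distinct keys and are given in key order.
\item $\Del(k)$ removes key $k$ if it is present.
\item \Ext{} removes an element of minimum priority and returns its key and priority.
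\end{itemize}
We call such updates \emph{overwriting}. A \emph{decrease-only} update keeps the smaller of the old and new priorities. Berney et al.\ define updates as overwriting, present their structure assuming that priorities only decrease, and note that timestamps remove the assumption. In any queue with \Del, a deletion followed by an insertion is an overwriting update. The distinction between the two kinds of update is essential to our results.

The tournament tree~\cite{ks}, the bucket heap~\cite{bfmz} and the buffer heap~\cite{cr} support deletions and updates with a base-2 logarithm. The buffer heap uses $O(\frac1B\log\frac nM)$ amortized I/Os per operation. For $d=O(M)$ and $p\le\lceil\log_4\frac nd\rceil+1$, the parallel bucket heap uses $O(\frac{d}{pB}\log\frac nd+\frac dB)$ amortized parallel I/Os per \Bulk, and a $1/d$ fraction of this for each other operation. The first term dominates throughout this range of $p$. On a PRAM, it uses $O(d\log\frac nd)$ work per operation.

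There are two known ways to do better. Jiang and Larsen~\cite{jl} hash the keys. For keys in $[n]=\{1,\dots,n\}$ and $M>B\log^{0.01}n$, they support all operations, including \Del, in $O(\frac1B\log\frac nB/\log\log n)$ expected amortized I/Os. Iacono, Jacob and Tsakalidis~\cite{ijt} slow down extraction. For any fixed $\alpha>0$, they support decrease-only updates in $O(\frac1B\log_{M/B}\frac nB)$ amortized I/Os, and \Ext{} and \Del{} in $O(\lceil\frac{M^\alpha}{B}\log_{M/B}\frac nB\rceil\log_{M/B}\frac nB)$, provided that extracted keys are not reinserted.

The closest lower bound is due to Eenberg, Larsen and Yu~\cite{ely}. For $n\ge M^{4+\epsilon}$, they show that the most expensive of \Ins, \Del{} and \Ext{} costs $\Omega(\frac1B\log B/\log\log n)$ I/Os in the cell probe model. Their sequences contain as many extractions as deletions. Their bound therefore allows insertions and deletions to cost $O(1/B)$ each, as long as an extraction costs a single I/O and $B$ is at least logarithmic.

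In internal memory, Brodal, Chaudhuri and Radhakrishnan~\cite{bcr} proved a trade-off of the kind that we seek. If insertions and deletions make $t$ expected amortized comparisons, then finding the minimum takes at least $n/(e2^{2t})-1$. That result counts comparisons between priorities, and a large cache can make many comparisons per element that it loads. Our bounds arise from matching keys, and they hold even when priorities are free to store and inspect.

\subsection{Models of Computation}
\label{sec:models}

In the external memory model~\cite{av}, an I/O moves a block of size $B$ between external memory and an internal memory of size $M\ge B$. The arguments of the current operation can be accessed for free, in addition to the internal memory. An \Ext{} must be answered before the next operation is revealed. We consider two versions of the model.

In the \emph{comparison model} (cf.~\cite{akl}), keys can only be copied and compared, and only keys in internal memory or among the current arguments can be compared. The limits $B$ and $M$ count keys. Everything else, including priorities and the outcomes of all past comparisons, is remembered for free. The queue may be randomized. We require only that, on each sequence, all of its answers are correct with probability at least $2/3$.

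In the \emph{cell probe model}, keys lie in $[n]$ and words have $w=\Theta(\log n)$ bits, with $w\ge\log n$. A block holds $B$ words and has a $w$-bit address. Internal memory holds $M$ words, and arbitrary computation is free. Here we consider Las Vegas queues, which never err.

The parallel external memory (PEM) model~\cite{pem} has $p$ processors, each with its own internal memory of size $M$. The parallel I/O cost is the largest number of I/Os made by one processor. A queue has \emph{amortized costs} $t_U$ and $t_E$ if every sequence on at most $n$ keys, starting from the empty queue, has expected cost at most $t_U$ times its number of \Bulk{}s plus $t_E$ times its number of \Ext{}s. All logarithms are binary unless a base is shown.

\subsection{Our Contributions}

We prove lower bounds on the cost of overwriting updates that allow \Ext{} to be very slow (see Table~\ref{tab}). Let $m=d+pM+\lceil pBt_E\rceil$. In the comparison model, when $n/m$ exceeds a constant,
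\[
t_U=\Omega\left(\frac{d}{pB}\log\frac nm\right).
\]
For $d=\Theta(M)$, this matches the \Bulk{} bound of~\cite{biks} for every number of processors considered there. It still does so if an extraction may cost $(n/d)^{1-\epsilon}$ times as much as a batch. The same construction shows that the work bound of~\cite{biks} is optimal for comparison-based queues with overwriting updates.

In the cell probe model, when $B\ge w^4$ and $m\le n^{1-\epsilon}$,
\[
t_U=\Omega\left(\frac{d}{pB}\cdot\frac{\log n}{\log\log n}\right).
\]
Thus, in this range, hashing and slow extraction together save at most the factor $\log\log n$ that hashing already saves in~\cite{jl}. Combined with~\cite{ijt}, this separates the two kinds of update. For $p=1$, $B=n^{1/4}$ and $M=n^{1/2}$, decrease-only updates cost $O(1/B)$ with extractions costing $O(1)$. Overwriting updates cost $\Omega(\frac{\log n}{B\log\log n})$ even with extractions costing $\sqrt n$.

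By the same token, our bounds on $t_U$ do not extend to decrease-only updates, which are all that Dijkstra's algorithm needs. The bounds are also purely asymptotic, as we make no attempt to optimize constants.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
Result & Model & Per updated element & \Ext\\
\hline
Parallel bucket heap~\cite{biks} & comparison & $O(\frac{1}{pB}\log\frac nM)$ & same\\
This work & comparison & $\Omega(\frac{1}{pB}\log\frac nM)$ & up to $\frac{M}{pB}(\frac nM)^{1-\epsilon}$\\
\hline
Jiang and Larsen~\cite{jl}, $p=1$ & cell probe & $O(\frac{\log n}{B\log\log n})$ & same\\
Eenberg et al.~\cite{ely}, $p=1$ & cell probe & \multicolumn{2}{c|}{the larger of the two is $\Omega(\frac{\log B}{B\log\log n})$}\\
This work & cell probe & $\Omega(\frac{\log n}{pB\log\log n})$ & up to $\frac{n^{1-\epsilon}}{pB}$\\
\hline
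\end{tabular}
\caption{Amortized parallel I/Os with overwriting updates. The first two rows have $d=\Theta(M)$ and $p\le\lceil\log_4\frac nd\rceil+1$. The last row requires $B\ge w^4$ and $d+pM\le n^{1-\epsilon}$. The conditions for~\cite{jl,ely} are given in Section~\ref{sec:pq}.}
\label{tab}
\end{table}

Both proofs use sequences in which every element is raised to a very large priority before it would become the minimum. Almost nothing is extracted, but each extraction asserts that a large group of elements has been raised. The queue must verify this assertion without knowing how long ago each of the relevant updates arrived.

Several tools come from earlier work. Placing keys in a binary tree to measure what comparisons reveal goes back to~\cite{bgly,bcr,bf}, and bit-reversed access orders to Wilber~\cite{wilber}. The cell probe proof charges reads to a tree over time as in~\cite{pd}, and it adopts from~\cite{ely} a polylogarithmic fan-out and a division into two phases in which addresses are much cheaper than blocks. The sequences with rare extractions, and the arguments that a queue cannot verify them cheaply, are what we add.

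Section~\ref{sec:sequences} defines the hard sequences. Section~\ref{sec:analysis} analyzes them for one processor and then derives the parallel bounds. Section~\ref{sec:conclusion} concludes.

\section{Hard Sequences}
\label{sec:sequences}

\subsection{Rounds, Targets and Sentinels}

Let $d\le m\le n$ be integers. An \emph{$(n,d,m)$-sequence} uses at most $n$ keys and consists of $O(n/d)$ \Bulk{}s and at most $n/m$ \Ext{}s, where the hidden constant is absolute.

We build sequences from \emph{lists} of updates with distinct keys. A list is sorted by key and issued in batches of $d$, the last of which may be smaller. Our sequences have $O(n/m)$ lists of total length $O(n)$, and hence $O(n/d)$ batches. To \emph{raise} a key is to set its priority to $\infty$, which stands for a value above all other priorities.

A sequence consists of \emph{set-up lists} and \emph{rounds}. Round $t=0,1,2,\dots$ issues one list, which raises some keys, and then one \Ext. Each round $t$ has its own \emph{sentinel} key, which is inserted at the start with priority $2t+1$ and never updated. A \emph{target due in round $t$} is a key to which a set-up list has given priority $2t$. Induction on $t$ gives the following.
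\begin{quote}
$(\ast)$\quad Suppose that each target due before round $t$ is raised no later than the round in which it is due. Then all rounds before $t$ return their sentinels. Round $t$ returns its sentinel if all targets due in round $t$ have been raised, and otherwise it returns priority $2t$.
\end{quote}
In both families below, every target is raised on time, so only sentinels are extracted. The first list inserts all keys, and no key is updated after it is extracted. The modified sequences in our proofs have the last two properties as well, up to the round in which we examine them. The lower bounds therefore hold for queues that handle only such sequences.

\subsection{Sequences for the Comparison Model}
\label{sec:seqcomp}

Let $h$ be the largest integer such that $T=2^{h+1}$ satisfies $4Tm\le n$. Then $Tm=\Theta(n)$ and $h=\log\frac nm-O(1)$. There are $2T$ rounds.

The keys are triples $(i,x,g)$, where $i\in\{0,\dots,m\}$ is a \emph{lane}, $x\in\{0,1\}^{h+1}$, and $g$ is a bit. We write them as binary strings of equal length and order them lexicographically. There are $2T(m+1)\le n$ keys. The $2T$ keys of lane $0$ are the sentinels.

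Let $\mathrm{rev}(t)$ be the string of the $h+1$ lowest bits of $t$, least significant first. For each $i\in[m]$ and $T\le t<2T$, the key $(i,\mathrm{rev}(t),1)$ is a target due in round $t$. A single set-up list inserts the sentinels and the targets, and inserts all remaining keys with priority $\infty$. This list involves no randomness.

Each lane $i\in[m]$ has one \emph{slot} in each round $s$. For $j\in[h]$, let
\[
W_j(t)=\{s: 2^j\le t-s<2^{j+1}\},\qquad\text{so that } |W_j(t)|=2^j.
\]
We make the following choices independently.
\begin{itemize}
\item Each target, due in round $t$ say, chooses $j\in[h]$ uniformly and then $s\in W_j(t)$ uniformly. It \emph{picks} the slot of its lane in round $s$.
\item Each slot draws a uniform string $\xi\in\{0,1\}^{h+1}$.
\end{itemize}
A slot raises all targets that picked it. If there are none, it raises the \emph{decoy} $(i,\xi,0)$. The list of a round consists of the keys raised by its $m$ slots. These lists have total length at most $3Tm$, so the result is an $(n,d,m)$-sequence.

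\subsection{Sequences for the Cell Probe Model}
\label{sec:seqcell}

Fix $\epsilon>0$, let $m\le n^{1-\epsilon}$, and let $n$ be sufficiently large. Set $U=\lfloor n/(2m)\rfloor$ and $\beta=2w^3$. Let $h$ be the largest integer such that $T=\beta^h$ is at most $U^{1/8}$. Then
\begin{equation}
\label{eq:params}
\log U=\Theta(w),\qquad h=\Theta\left(\frac{\log n}{\log\log n}\right),\qquad h\le\log U\le w,\qquad 2hT\le\sqrt U.
\end{equation}
The sequence has $K=\lfloor n/(hTm)\rfloor$ independent \emph{epochs} of $T$ rounds each. Note that $L=KhTm$ lies between $n/2$ and $n$. The keys are the $KT\le n/2$ sentinels and the pairs $(i,x)$ with lane $i\in[m]$ and $x\in[U]$. We identify them with elements of $[n]$. The first list inserts the sentinels, and inserts all other keys with priority $\infty$.

The rounds of an epoch are the leaves of a complete $\beta$-ary tree of height $h$. Each lane $i$ has one slot in each round. A slot consists of $2h$ independent uniform \emph{entries} from $[U]$, and it raises the key $(i,x)$ for each of its entries $x$. Repeated keys in a list are merged.

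Each slot also draws a uniform injection from $[h]$ to its $2h$ positions. The entry that receives $j$ is its \emph{level-$j$ entry}. The key of this entry is a target, due in the last round below the height-$j$ ancestor of the slot's round. Each epoch begins with a set-up list that gives its targets their priorities. A key that is a target more than once receives the smallest of these priorities. Every target is raised on time by its own entry, and the result is an $(n,d,m)$-sequence.

\section{Analysis}
\label{sec:analysis}

Until Section~\ref{sec:parallel} there is one processor, and $Q$ denotes its total number of I/Os.

\subsection{Comparison Analysis}

We run the queue on the random sequence of Section~\ref{sec:seqcomp}. It is convenient to treat the sorting of lists as part of the algorithm. The list of a round is presented by lane, and within a slot by due round. A front end sorts it by comparisons, without I/Os, and passes it to the queue.

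Call each occurrence of a key in a list an \emph{atom}. Copies of an atom count as the same atom, while different atoms may have equal keys. The execution, including each reported priority, is determined by the random bits of the queue, the lengths of the lists, and the outcomes of comparisons between atoms.

A comparison between two different keys \emph{splits} at their longest common prefix. Let $\Phi$ be the number of pairs $(\rho,u)$ such that some comparison in round $\rho$ splits at the string $u$.

\begin{lemma}
\label{lem:phi}
If the queue makes $C$ comparisons, then $\Phi\le 3Tm+C$. If $M\le m$, then also $\Phi\le5Tm+BQ$.
\end{lemma}
\begin{proof}
Comparisons among $k$ keys split at no more than $k$ different strings, since these strings are branching nodes of the trie of the keys. The front end therefore contributes at most $3Tm$ pairs, which gives the first bound. Every key compared in a round was in internal memory when the round began, belongs to the round's list, or was read during the round. Summing over the $2T$ rounds gives $\Phi\le 2TM+3Tm+BQ$.
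\end{proof}

For a target $y=(i,\mathrm{rev}(t),1)$ and $j\in[h]$, let $u_j$ be the prefix of $y$ that consists of $i$ and the first $j$ bits of $\mathrm{rev}(t)$. Let $F_y$ be the number of $j\in[h]$ for which some comparison splits at $u_j$ during a round in $(t-2^{j+1},t]$. The next lemma says that the queue must search for the update of $y$ at a constant fraction of all time scales.

\begin{lemma}
\label{lem:search}
If $h\ge132$, then $\E F_y\ge h/18000$ for every target $y$.
\end{lemma}
\begin{proof}
We name the slots of the lane of $y$ by their rounds, write $\xi_s$ for the string of slot $s$, and abbreviate $W_j=W_j(t)$. Let $\omega$ consist of the random bits of the queue, the strings of all slots, and the picks of all targets other than $y$. Given $\omega$, let $I_s$ be the execution in which $y$ picks $s$. Let $I_\emptyset$ be the execution in which $y$ picks no slot and is never raised. By $(\ast)$, the correct priority in round $t$ is $2t+1$ for $I_s$ and $2t$ for $I_\emptyset$.

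Call $s\in W_j$ a \emph{candidate} if $\xi_s$ agrees with $\mathrm{rev}(t)$ on its first $j$ bits. This has probability $2^{-j}$. The execution $I_s$ does not depend on $\xi_s$, so
\begin{equation}
\label{eq:reweight}
\E F_y=\sum_{j=1}^h\sum_{s\in W_j}\frac{1}{h2^j}\,\E_\omega F_y(I_s)
=\frac1h\,\E_\omega\sum_{s\text{ a candidate}}F_y(I_s).
\end{equation}

\emph{Good slots.} Call $s\in W_j$ \emph{good} if it is the only candidate in $W_j$ and no target other than $y$ picks it. Let $G$ be the set of good slots. The set $W_j$ has exactly one candidate with probability $(1-2^{-j})^{2^j-1}\ge1/e$. The probabilities with which the other targets pick a fixed slot are each at most $1/2$, and their sum is at most $1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, none of them picks it with probability at least $1/4$. Picks are independent of strings, so $\E|G|\ge h/(4e)$.

In $I_\emptyset$, a good slot $s\in W_j$ contains one atom, a decoy with prefix $u_j$. The \emph{opening} of $s$ is the first comparison in $I_\emptyset$ between this atom and a different atom whose key has prefix $u_j$. We use the following fact three times.
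\begin{quote}
$(\dagger)$\quad Replace the key of this atom by any key with prefix $u_j$. Then the execution is unchanged up to and including the choice of the two atoms in the opening of $s$. Every earlier comparison has the same outcome and splits at the same string, if any.
\end{quote}
Indeed, an earlier comparison that involves this atom compares it either with itself or with a key that does not have prefix $u_j$. Note that $I_s$ arises from $I_\emptyset$ by such a replacement.

\emph{Many good slots are opened.} Let $G'\subseteq G$ contain the slots that are opened before the answer of round $t$ is given. Fix all of $\omega$ except the random bits of the queue, which fixes $G$. If $s\in G\setminus G'$, then by $(\dagger)$ the executions $I_s$ and $I_\emptyset$ report the same priority in round $t$, so one of them errs. This has probability at most $2/3$. Hence $\E|G'|\ge h/(12e)$.

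\emph{Half of the openings split.} Let $G''\subseteq G'$ contain those $s\in W_j$, over all $j$, whose opening splits at $u_j$. For a fixed $s\in W_j$, flip bit $j+1$ of $\xi_s$. This map preserves the distribution of $\omega$ and the event $s\in G$. By $(\dagger)$ it also preserves the event $s\in G'$ and the other atom in the opening. When $s\in G'$, the opening splits at $u_j$ for exactly one of the two values of the bit. Therefore
\[
\mu:=\E|G''|=\tfrac12\E|G'|\ge h/(24e)\ge h/66\ge2.
\]

\emph{Counting.} The slots of $G''$ lie in different sets $W_j$. Their openings thus split at different strings and are different comparisons. List the slots as $s_1,s_2,\dots$ in the order of their openings. By $(\dagger)$, the execution $I_{s_k}$ contains the openings of $s_1,\dots,s_{k-1}$, and these split at the same strings as in $I_\emptyset$. The opening of a slot $s\in G''\cap W_j$ occurs in a round in $[s,t]\subseteq(t-2^{j+1},t]$. Hence $F_y(I_{s_k})\ge k-1$. By~\eqref{eq:reweight} and convexity,
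\[
\E F_y\ge\frac1h\,\E\binom{|G''|}{2}\ge\frac{\mu(\mu-1)}{2h}\ge\frac{\mu^2}{4h}\ge\frac{h}{18000}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:comp}
Let $m\ge d$, and let $n/m$ exceed a sufficiently large absolute constant. For every comparison-based queue with overwriting updates and error probability at most $1/3$:
\begin{enumerate}
\item some $(n,d,m)$-sequence requires $\Omega(n\log\frac nm)$ expected comparisons;
\item if $m\ge M$, some $(n,d,m)$-sequence requires $\Omega(\frac nB\log\frac nm)$ expected I/Os.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a pair $(\rho,u)$ contributes to $F_y$, where $y$ is due in round $t$. The string $u$ determines the lane of $y$, the index $j$, and $t\bmod 2^j$. Moreover $\rho\le t<\rho+2^{j+1}$. Each pair therefore serves at most two targets, and $\sum_yF_y\le2\Phi$. There are $Tm$ targets, so Lemma~\ref{lem:search} gives $\E\Phi\ge Tmh/36000$. Both claims now follow from Lemma~\ref{lem:phi}, since $Tm=\Theta(n)$ and $h=\log\frac nm-O(1)$.
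\end{proof}

\subsection{Cell Probe Analysis}

Assume that $w^4\le B\le M\le m$ and $d\le m\le n^{1-\epsilon}$, and run a Las Vegas queue on the random sequence of Section~\ref{sec:seqcell}. We let the queue know the number of the current round, and we fix the random bits that it uses in each round and each set-up list. Only finitely many sequences matter, so we can do this in such a way that the queue is correct on all of them and $\E Q$ does not increase. Suppose, for a contradiction, that
\begin{equation}
\label{eq:cheap}
\E Q\le\eta hL/B,
\end{equation}
where $0<\eta\le1/4$ is a small constant to be chosen later.

The plan is to find an interval of rounds in which only about $1/h$ of the raised keys matter for a certain later extraction. The queue cannot tell during the interval which keys these are. To verify them later, it must therefore read enough to verify a constant fraction of all keys raised in the interval.

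\subsubsection{Choosing an Interval}

A \emph{pair} $(v,c)$ consists of an internal node $v$ in the tree of some epoch and one of its first $\beta/2$ children, $c$. We identify nodes with their intervals of rounds. For a pair, let $z$ be the number of slots in $c$, and let $N$ be the number of I/Os made during $c$. Let $R$ be the number of blocks that are written during $c$ and then read during a later child of $v$, with no write to them between the end of $c$ and that read.

\begin{lemma}
\label{lem:pair}
Some pair satisfies $\E[R+N/h]\le4\eta hz/B$.
\end{lemma}
\begin{proof}
Charge each block counted by $R$ to its first read after $c$. This read and the preceding write to the block determine the pair, because $v$ is their lowest common ancestor and $c$ contains the write. Thus $\sum R\le Q$, where the sum is over all pairs. An I/O lies in at most one child at each height, so $\sum N\le hQ$. Finally, $\sum z=L/2$. The claim follows from~\eqref{eq:cheap} by averaging.
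\end{proof}

Fix this pair, let $j$ be the height of $v$, and let $t$ be the last round of $v$. Number the slots of $c$ by $r\in[z]$, and note that $z\ge m\ge w^4$. Let $b>\beta/2=w^3$ be the number of children of $v$ from $c$ onward. Slot $r$ has a \emph{counterpart} in each of the $b-1$ later children, in the same lane and at the same offset. Define the following.
\begin{itemize}
\item $X_r\in[U]^{h+1}$ lists, in order, the entries of slot $r$ that are not assigned to a level other than $j$.
\item $S_r\in[h+1]$ is the position of the level-$j$ entry in $X_r$, and $Z_r=X_{r,S_r}$.
\item $Y_r\in[U]^b$ lists the level-$j$ entries of the counterparts in order, with $Z_r$ inserted at an independent uniform position $P_r\in[b]$.
\end{itemize}
Write $X,S,Z,Y,P$ for the tuples over all $r$. We fix all random choices of the sequence other than these, in such a way that the inequality of Lemma~\ref{lem:pair} still holds. All probabilities and entropies below are conditional on this fixing.

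The variables $X$ and $S$ are uniform and independent, as are $Y$ and $P$. We have $Z_r=X_{r,S_r}=Y_{r,P_r}$, and $(X,S)$ is independent of $(Y,P)$ given $Z$. The entries of $Y_r$ are all targets in one lane that are due in round $t$, so the set-up list does not depend on $P$. Consequently, the operations before $c$ are a function of $Y$, those during $c$ are a function of $X$, and those in the later children of $v$ are a function of $(Y,P)$.

We record the execution in two transcripts.
\begin{itemize}
\item $\tau$ consists of the internal memory at the start of $c$, the type and address of each I/O during $c$, and the contents of the blocks that $c$ reads before writing them.
\item $\tau'$ consists of the internal memory at the end of $c$, the list $A$ of addresses of the blocks counted by $R$, and the contents of these blocks at the end of $c$.
\end{itemize}
From $X$ and $\tau$ we can replay $c$, so $\tau'$ is a function of $(X,\tau,A)$. Given $Y$, the transcript $\tau$ is determined by the types and addresses in it. Lemma~\ref{lem:pair} gives $\E N\le h^2z/B\le z/w^2$ and $\E R\le4\eta hz/B$. Encoding each list with one continuation bit per item, we obtain
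\begin{equation}
\label{eq:entropies}
\begin{aligned}
a:=H(\tau\mid Y)&\le(w+2)\E N+1\le 2z/w,\\
H(\tau)&\le Mw+2Bw\,\E N+1\le3w^3z,\\
H(A)&\le(w+1)\E R+1\le z,\\
H(\tau')&\le Mw+2Bw\,\E R+1\le(2+8\eta h)zw.
\end{aligned}
\end{equation}

\subsubsection{The Relevant Entries Remain Hidden}

\begin{lemma}
\label{lem:hidden}
$I(S;\tau\mid X)\le12z$.
\end{lemma}
\begin{proof}
By the conditional independence of $(X,S)$ and $(Y,P)$ given $Z$,
\[
I(X,S;\tau\mid Z)\le I(X,S;\tau,Y,P\mid Z)=I(X,S;\tau\mid Y,P)\le a.
\]
Hence $I(S;\tau\mid X)\le I(X,S;\tau)\le I(Z;\tau)+a$, and it remains to bound $I(Z;\tau)$.

Order the $zb$ entries of $Y$ lexicographically by index $(r,q)$. Let $\lambda_{r,q}$ be the conditional probability of the observed value of $Y_{r,q}$, given $\tau$ and the preceding entries. Put $\delta_{r,q}=\log(U\lambda_{r,q})\le\log U$, which is a function of $(Y,\tau)$. By the chain rule,
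\[
H(Y\mid\tau)=\E\sum_{r,q}(\log U-\delta_{r,q}),\qquad \E\sum_{r,q}\delta_{r,q}=I(Y;\tau)\le H(\tau).
\]
Since $x\log(1/x)<1$ for all $x>0$, the negative part of each $\delta_{r,q}$ has expectation less than $1$. The positive parts $\delta^+_{r,q}$ therefore satisfy
\begin{equation}
\label{eq:positive}
\E\sum_{r,q}\delta^+_{r,q}\le H(\tau)+zb.
\end{equation}

Given $(Z,P,\tau)$, the same conditional probabilities define a distribution on the entries with $q\ne P_r$: generate these in order, and fill in the others from $Z$. Entropy is at most cross entropy, so
\[
H(Y,P\mid\tau)\le H(Z\mid\tau)+H(P)+\E\sum_r\sum_{q\ne P_r}(\log U-\delta_{r,q}).
\]
On the other hand, $I(P;Y,\tau)=I(P;\tau\mid Y)\le a$, which gives $H(Y,P\mid\tau)\ge H(Y\mid\tau)+H(P)-a$. Combining the two bounds with $H(Z)=z\log U$ yields
\begin{equation}
\label{eq:selected}
I(Z;\tau)\le a+\E\sum_r\delta^+_{r,P_r}.
\end{equation}

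We now use the standard inequality $\E_\nu f\le D_{\mathrm{KL}}(\nu\,\|\,\nu_0)+\log\E_{\nu_0}2^f$. Let $\nu$ be the distribution of $P$ given $(Y,\tau)$, let $\nu_0$ be uniform on $[b]^z$, and let $f=\sum_rf_{r,P_r}$, where $f_{r,q}=\delta^+_{r,q}/\log U\in[0,1]$. Averaging over $(Y,\tau)$ and using $2^x\le1+x$ on $[0,1]$, we get
\[
\E\sum_rf_{r,P_r}\le I(P;Y,\tau)+\E\sum_r\log\Bigl(1+\frac1b\sum_qf_{r,q}\Bigr)\le a+\frac2b\,\E\sum_{r,q}f_{r,q}.
\]
Multiply by $\log U$ and apply~\eqref{eq:positive} and~\eqref{eq:selected}. Together with~\eqref{eq:entropies} and $b>w^3$, this gives
\[
I(S;\tau\mid X)\le a(2+\log U)+\frac{2H(\tau)}{b}+2z\le4z+6z+2z.\qedhere
\]
\end{proof}

\subsubsection{Certified Keys}

Call a possible value $X'$ of $X$ \emph{consistent} with $(\tau,\tau')$ if the following holds. When $c$ is replayed on $X'$, with the initial memory and block contents in $\tau$, it makes exactly the I/Os listed in $\tau$ and ends with the memory and block contents in $\tau'$. The true $X$ is consistent.

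A key is \emph{certified} if it is the key of some entry of every consistent $X'$. The set of certified keys is a function of $(\tau,\tau')$. It contains at most $2hT\le\sqrt U$ keys in each lane, since each of them occurs in $X$. Let $D_r\subseteq[h+1]$ be the set of positions of $X_r$ that hold certified keys, let $D=(D_r)_r$, and let $|D|=\sum_r|D_r|$.

\begin{lemma}
\label{lem:many}
$1+\E|D|/z\ge(h+1)/2^{15}$.
\end{lemma}
\begin{proof}
We first show that $S_r\in D_r$ whenever $Z_r$ differs from all other entries of its lane in the epoch. Suppose not. Then some consistent $X'$ does not contain the key of $Z_r$. Consider the sequence that follows $Y$ before $c$, follows $X'$ during $c$, and follows $(Y,P)$ in the later children of $v$.

The execution before $c$ is unchanged. By consistency, $c$ writes the same set of addresses, and it leaves the same internal memory and the same contents at the addresses in $A$. By induction on the subsequent I/Os, every read in the later children of $v$ returns what it returned before. Thus round $t$ still returns its sentinel. However, every target due before round $t$ is still raised on time by its own entry, while the key of $Z_r$ has priority $2t$ and has not been raised. This contradicts $(\ast)$.

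The entry $Z_r$ is uniform and independent of the other entries. It follows that $\Pr[S_r\notin D_r]\le2hT/U\le1/\log(h+1)$ for large $n$. To describe $S_r$ given $D_r$, first say whether $S_r\in D_r$. This shows that
\[
H(S_r\mid D_r)\le1+\Pr[S_r\notin D_r]\log(h+1)+\E\log(1+|D_r|)\le2+\E\log(1+|D_r|).
\]
By concavity, $H(S\mid D)\le2z+z\log(1+\E|D|/z)$. On the other hand, $D$ is a function of $(X,\tau,A)$. By Lemma~\ref{lem:hidden} and~\eqref{eq:entropies},
\[
H(S\mid D)\ge H(S\mid X)-I(S;\tau\mid X)-H(A)\ge z\log(h+1)-13z.
\]
The lemma follows by comparing the two bounds.
\end{proof}

\begin{lemma}
\label{lem:few}
$\E|D|/z=O(1+\eta h)$, where the hidden constant does not depend on $\eta$.
\end{lemma}
\begin{proof}
We have $H(X\mid Y)\ge H(X\mid Y,P,S)=zh\log U$. For an upper bound, describe $\tau$, $\tau'$ and $D$, the last with $z(h+1)$ bits. Each entry in a position of $D$ then has at most $\sqrt U$ possible values, and each other entry has at most $U$. Hence
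\[
zh\log U\le a+H(\tau')+z(h+1)+z(h+1)\log U-\tfrac12\E|D|\log U.
\]
Rearranging and applying~\eqref{eq:params} and~\eqref{eq:entropies} gives $\E|D|=O((1+\eta h)zw/\log U)=O((1+\eta h)z)$.
\end{proof}

\begin{theorem}
\label{thm:cell}
Fix $\epsilon>0$. Let $w^4\le B\le M\le m$ and $d\le m\le n^{1-\epsilon}$, with $n$ sufficiently large. For every Las Vegas cell probe queue with overwriting updates, some $(n,d,m)$-sequence requires $\Omega(\frac nB\cdot\frac{\log n}{\log\log n})$ expected I/Os.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:many} and~\ref{lem:few} contradict each other when $\eta$ is a sufficiently small constant and $h$ is large. Thus~\eqref{eq:cheap} fails for this $\eta$, and $\E Q>\eta hL/B\ge\eta hn/(2B)$.
\end{proof}

\subsection{PEM and PRAM Analysis}
\label{sec:parallel}

\begin{theorem}
\label{thm:main}
Consider a PEM queue with overwriting updates and amortized parallel I/O costs $t_U$ and $t_E$. Let $m=d+pM+\lceil pBt_E\rceil$.
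\begin{enumerate}
\item If the queue is comparison-based with error probability at most $1/3$, and $n/m$ exceeds a sufficiently large constant, then $t_U=\Omega(\frac{d}{pB}\log\frac nm)$.
\item If it is a Las Vegas cell probe queue, $B\ge w^4$, and $m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then $t_U=\Omega(\frac{d}{pB}\cdot\frac{\log n}{\log\log n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
One processor with internal memory $pM\le m$ can simulate the machine by executing the steps of all processors in time order. This includes any pipelined work that overlaps later operations. On an $(n,d,m)$-sequence, the expected number of I/Os in the simulation is at most
\[
p\cdot O(n/d)\cdot t_U+p\cdot\frac nm\cdot t_E\le O(pn/d)\cdot t_U+\frac nB.
\]
The lower bounds of Theorems~\ref{thm:comp} and~\ref{thm:cell} are at least $2n/B$ under the stated conditions, and the claims follow.
\end{proof}

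An \Upd{} is a \Bulk{} with $d=1$, and it can be simulated by a \Del{} and an \Ins. Both bounds with $d=1$ therefore also apply to the sum of the amortized costs of \Ins{} and \Del. We finish by specializing to the parameters of the parallel bucket heap.

\begin{corollary}
\label{cor:biks}
Fix $0<\epsilon<1$ and let $n/d$ be sufficiently large. The following hold for comparison-based queues with error probability at most $1/3$.
\begin{enumerate}
\item On a PRAM, with overwriting updates, the more expensive of \Bulk{} and \Ext{} takes $\Omega(d\log\frac nd)$ amortized work.
\item In the PEM model, let $d=\Theta(M)$, $p\le\lceil\log_4\frac nd\rceil+1$ and $t_E=O(\frac{d}{pB}(\frac nd)^{1-\epsilon})$. Then an overwriting \Bulk{} takes $\Omega(\frac{d}{pB}\log\frac nd)$ amortized parallel I/Os, and a single overwriting \Upd{} takes $\Omega(\frac{1}{pB}\log\frac nd)$.
\item For the same $d$ and $p$, if updates are decrease-only and extracted keys may be reinserted, then the more expensive of \Upd{} and \Ext{} takes $\Omega(\frac{1}{pB}\log\frac nd)$ amortized parallel I/Os.
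\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, serialize the PRAM and apply the first part of Theorem~\ref{thm:comp} with $m=d$. The sequence has $O(n/d)$ operations.

For the second, apply Theorem~\ref{thm:main} with batch sizes $d$ and $1$. In both cases $m=O(d(n/d)^{1-\epsilon})$, so $\log\frac nm=\Omega(\log\frac nd)$.

For the third, the operations $\Upd(k,-\infty)$, \Ext{} and $\Upd(k,\pi)$ together overwrite the priority of $k$ with $\pi$. Simulate the $p$ processors by one as before, and apply the second part of Theorem~\ref{thm:comp} with batch size $1$ and $m=pM$. The sequence has $O(n)$ operations, and $\log\frac{n}{pM}=\Omega(\log\frac nd)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For overwriting updates and $d=\Theta(M)$, the I/O bounds stated for the parallel bucket heap cannot be improved by any comparison-based queue, even one whose extractions are polynomially slower. Las Vegas queues that inspect the bits of their keys can gain at most a factor of $O(\log\log n)$, provided that $B\ge w^4$ and $d+pM+pBt_E\le n^{1-\epsilon}$. In these ranges, any larger improvement in update cost must use a restriction on the updates, such as the promise that priorities only decrease.

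We have not addressed the $O(1+\log d)$ depth bound of~\cite{biks}. We also leave open whether the cell probe bound holds for smaller blocks, or for queues with bounded error.

\end{document}
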